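# Limits to improving quantum simulators of renewal processes: a factor-two saving and a smoothness threshold for optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** A renewal process can be simulated by a quantum machine whose wavefunction is the positive square root of the waiting-time density. We ask how much of this machine's memory entropy can be saved. We construct renewal processes for which changing only the signs of the wavefunction reduces the memory by a factor of at least $2-\epsilon$, for any $\epsilon>0$. For these processes no quantum model does appreciably better than the signed machine. In the opposite direction, we prove that the positive square root is exactly optimal among all quantum models, including those with mixed memory states, throughout a neighbourhood of the Poisson process. The neighbourhood is defined by a Hölder norm in the variable $e^{-\gamma t}$, where $\gamma$ is the Poisson rate, and any exponent above $1/2$ will do. For every exponent below $1/2$ the statement is false.

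A simulator of a random process has to carry some record of its past into its future. Computational mechanics measures the size of this record by its entropy, and identifies the smallest classical predictor [1]. A quantum memory can be smaller, because pasts with similar futures may be stored in overlapping states [2].

The difference is greatest in continuous time. The classical predictor of a renewal process generally has a continuum of states [3], and hence infinite entropy. Elliott and Gu [4] stored the square root of the waiting-time density as a wavefunction, and showed that the resulting *q-machine* can have finite entropy. They left open how close it comes to the best quantum model.

Existing results on this question concern processes with finitely many causal states. The optimum is known for certain processes with two or three such states, and for some processes assembled from two-state sectors [5–7]. Phases can lower the entropy for particular small Markov chains [8, 9], in one example from about 1.2 bits to 1 bit. For renewal processes, complex amplitudes have been used to reduce the dimension of the memory [10, 11].

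Here we show that the q-machine can spend essentially half of its entropy on the positivity of its wavefunction, and we prove a matching lower bound for every quantum model of our examples. We then show that the q-machine is exactly optimal for an infinite-dimensional family of processes near the Poisson process, and we locate the smoothness exponent at which this ceases to hold. The results and their mechanisms are described first. Complete proofs are given in the technical appendix.

**Framework.** Consider a stationary renewal process with waiting-time density $\phi$, survival probability $\Phi(s)=\int_s^\infty\phi$, and finite mean waiting time $1/\mu$. The time $s$ since the last emission and the time $t$ until the next have joint density $\mu\phi(s+t)$.

By a *quantum model* we mean any exact simulator whose entire memory is a quantum system with a separable Hilbert space. Let $\rho_s$ be the state of the memory conditioned on $s$. Running the simulator until it emits defines a positive operator-valued measure (POVM) $\mathsf E$. Exactness requires

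$$
\mathrm{Tr}[\rho_s\mathsf E(J)]=\frac1{\Phi(s)}\int_J\phi(s+t)\,dt \tag{1}
$$

for Borel sets $J$. The steady state is $\rho=\int\mu\Phi(s)\rho_s\,ds$, and the memory cost is $C=-\mathrm{Tr}\,\rho\ln\rho$. We write $C_{\min}$ for the infimum of $C$ over all quantum models.

Our lower bounds use only Eq. (1). They therefore cover mixed states, non-unitary dynamics, and generative as well as predictive models. The standard general lower bound is the excess entropy $E$, which here equals the mutual information between $s$ and $t$.

**Signed causal states.** Let $\psi$ be any real function with $\psi^2=\phi$, and set

$$
|S_s\rangle=\frac1{\sqrt{\Phi(s)}}\int_0^\infty dt\,\psi(s+t)|t\rangle .
$$

The measurement sweep of Ref. [4] works regardless of the signs of $\psi$. If no emission is found, the wavefunction is shifted and renormalised. If one is found, the memory is reset to $|S_0\rangle$. This *signed machine* is an exact predictive model with pure memory states.

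Its steady state is $\mu H_\psi H_\psi^\dagger$, where $H_\psi$ is the operator on $L^2(0,\infty)$ with kernel $\psi(s+t)$. We denote its cost by $C(\psi)$. The q-machine is the case $\psi\ge0$, with cost $C_q=C(\sqrt\phi)$.

If $\psi$ is a combination of $d$ decaying complex exponentials, its shifts span a $d$-dimensional space. The signed machine then runs on a $d$-level system, and $C(\psi)\le\ln d$.

**Halving the memory.** Our first result concerns periodically modulated Poisson densities, which belong to the $\Delta$-Poisson class of Ref. [3].

**Result 1.** *For every $\epsilon>0$ there are arbitrarily large $d$ with the following property. There exist $\Delta>0$ and a real trigonometric polynomial $g$ with $d$ frequencies such that the renewal process with $\phi=\psi^2$ and $\psi(t)\propto e^{-t/2}g(t/\Delta)$ satisfies*

$$
(1-\epsilon)\ln d\le C_{\min}\le C(\psi)\le\ln d,
\qquad
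C_q\ge(2-\epsilon)\ln d .
$$

*For fixed $\epsilon$, the excess entropy of these processes stays bounded as $d$ grows.*

Thus the q-machine, even after ideal compression, needs almost twice as many qubits as the signed machine needs without compression.

The mechanism is as follows. When the modulation is fast, the memory spectrum of the signed machine is close to the power spectrum of $g$. That of the q-machine is close to the power spectrum of $|g|$. We take $g$ close to a product $\prod_i\sqrt2\cos2\pi z_i$. The phases $z_i$ are bilinear forms in the digits of the time, built from anticommuting matrices.

A harmonic $e^{2\pi i k\cdot z}$ then occupies about $d$ frequencies when $k$ lies on a certain quadratic cone, and about $d^2$ otherwise. The product of cosines contains only $k\in\{\pm1\}^n$, and all these points lie on the cone. Taking the modulus moves nearly all the weight off it.

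That reducing overlaps can reduce entropy at all was observed by Jozsa and Schlienz [12]. In harmonic analysis, a related phenomenon is the failure of the Hardy–Littlewood majorant property [13].

**Optimality near the Poisson process.** We next consider densities of the form

$$
\sqrt{\phi(t)}\propto e^{-\gamma t/2}\,\big[1+w(e^{-\gamma t})\big],
\qquad w:[0,1]\to(-1,1),\quad w(0)=0. \tag{2}
$$

The Poisson process has $w=0$. For $0<\theta\le1$, we measure the distance from it by

$$
[w]_\theta=\sup_{x\ne x'}\frac{|w(x)-w(x')|}{|x-x'|^\theta}.
$$

**Result 2.** *There is an absolute constant $\epsilon_0>0$ such that, if $1/2<\theta\le1$ and $[w]_\theta\le\epsilon_0(2\theta-1)$, the process (2) has*

$$
C_{\min}=C_q .
$$

*The steady state of any model attaining this cost has the same nonzero eigenvalues as that of the q-machine.*

Any competing model has a largest eigenvalue no greater than that of the q-machine. This alone does not settle the comparison, since the competitor might arrange its remaining eigenvalues more economically. We show that the possible gain from this rearrangement is a small multiple of the weight lost from the largest eigenvalue. Moving that weight into the small eigenvalues costs more.

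The closest earlier arguments concern the entanglement of purification [14]. Negari and Baghali Khanian used the largest eigenvalue to solve the case of two classical bits [15]. They later controlled it jointly with the remaining eigenvalues for two-qubit Werner states [16]. We follow the same broad strategy, with a different estimate suited to spectra of infinite rank.

The restriction on the exponent cannot be lowered.

**Result 3.** *For every $0<\theta<1/2$ and every $\epsilon>0$, there is a process (2) with $[w]_\theta\le\epsilon$ for which some signed machine has $C(\psi)<C_q$.*

The exponent $1/2$ is the one in Bernstein's theorem on absolutely convergent Fourier series [17], and it appears for a similar reason. The gradient of the entropy reweights each Fourier coefficient by its logarithm. Below the threshold, this reweighting can turn a uniformly small ripple into a tall spike. Reversing the sign of the wavefunction under the spike then lowers the entropy.

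**Examples.** Result 2 applies to $\phi(t)\propto e^{-t}[1+\alpha h(t)]$ for every compactly supported Lipschitz function $h$, once $|\alpha|$ is small enough. It also applies to the two-rate mixtures $\phi(t)\propto e^{-t}+\alpha e^{-\lambda t}$ with $\lambda>3/2$ and sufficiently small $\alpha>0$. For these, $w(x)=\sqrt{1+\alpha x^{\lambda-1}}-1$, and we may take $\theta=\min(\lambda-1,1)$. In both families, the eigenvalue problem of Ref. [4] gives the true minimum quantum memory.

**Discussion.** The q-machine is exactly optimal on a Hölder neighbourhood of the Poisson process for exponents above $1/2$, and on no such neighbourhood for exponents below $1/2$. Over all renewal processes, no bound of the form $C_q\le K C_{\min}+K'$ can hold with $K<2$.

Several questions remain. We do not know whether $C_q/C_{\min}$ can exceed two, or whether $C_q$ can be infinite while $C_{\min}$ is finite. We have not settled the endpoint $\theta=1/2$. The two worked examples of Ref. [4] have discontinuous densities and lie outside the scope of Result 2.

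The dimensions in Result 1 are very large, and we have not optimised $\epsilon_0$. Finally, our lower bounds concern a single simulator, and hence ensembles of independent simulators with jointly compressed memories. They do not cover a collective machine that couples the dynamics of many copies.

## Technical Appendix

We write $\eta(x)=-x\ln x$. The symbol $\|\cdot\|_2$ denotes the $L^2$ or Hilbert–Schmidt norm, and $\|\cdot\|$ denotes the operator norm. Periodic functions have period one, and hats denote their Fourier coefficients.

The $j$th largest eigenvalue of a density operator is at most $1/j$. Hence, if its $N$ largest eigenvalues sum to at most $\omega$, its entropy satisfies

$$
C\ge(1-\omega)\ln N. \tag{3}
$$

**A: The amplitude of a general model.** Let $x=x(s)$ and $y=y(t)$ take values in $[0,1]$ and have joint density $P(x,y)$. We show that every quantum model gives a Hilbert–Schmidt operator $A$ on $L^2([0,1];\ell^2)$ with two properties. Its nonzero squared singular values are the nonzero eigenvalues of $\rho$, and its matrix-valued kernel satisfies

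$$
\|A(x,y)\|_2^2=P(x,y)\quad\text{almost everywhere}. \tag{4}
$$

This is the usual passage to a purification [14].

Restrict the memory to the support of $\rho$, and regard $\mathsf E$ as a POVM for $y$. For a Borel set $I\subset[0,1]$, the operator $\int_{x(s)\in I}\mu\Phi(s)\rho_s\,ds$ lies between $0$ and $\rho$. It therefore equals $\rho^{1/2}\mathsf D(I)\rho^{1/2}$ for a unique POVM $\mathsf D$. By Eq. (1),

$$
\mathrm{Tr}[\rho^{1/2}\mathsf D(I)\rho^{1/2}\mathsf E(J)]=\int_{I\times J}P .
$$

Since $\rho$ is faithful, both POVMs vanish on Lebesgue null sets. Naimark's theorem and the spectral theorem give isometries $V_1,V_2$ into $L^2([0,1];\ell^2)$ with $\mathsf D(I)=V_1^\dagger1_IV_1$ and $\mathsf E(J)=V_2^\dagger1_JV_2$.

Put $A=V_1\rho^{1/2}V_2^\dagger$. It has the required singular values, and $\|1_IA1_J\|_2^2=\int_{I\times J}P$ for all $I,J$. This proves Eq. (4).

**B: Fast periodic modulation.** Let $e_0(t)=e^{-t/2}$ and $e_1(t)=e^{-3t/2}$, and let $\mathcal E$ be their span in $L^2(0,\infty)$. Suppose that

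$$
\psi(t)=e_0(t)g_0(t/\Delta)+e_1(t)g_1(t/\Delta),
$$

with $g_0,g_1$ bounded and periodic. We claim that, for small $\Delta$, the ordered singular values of $H_\psi$ agree term by term, up to factors $1+O(\Delta)$, with those of

$$
B=\bigoplus_{k\in\mathbb Z}\Big(\hat g_0(k)|e_0\rangle\langle e_0|+\hat g_1(k)|e_1\rangle\langle e_1|\Big). \tag{5}
$$

The implied constant is absolute.

Define $V_\pm:\ell^2(\mathbb Z)\otimes\mathcal E\to L^2(0,\infty)$ by $V_\pm(|k\rangle\otimes h)(t)=h(t)e^{\pm2\pi ikt/\Delta}$. Then $H_\psi=V_+BV_-^\dagger$. Fourier series identify a vector in the domain with a function $x\mapsto\Xi_x\in\mathcal E$ on $[0,1]$, and

$$
\|V_\pm\Xi\|_2^2=\int_0^1dx\;\Delta\sum_{j\ge0}\big|\Xi_x((j+x)\Delta)\big|^2 .
$$

The integrand is a Riemann sum for $\|\Xi_x\|_2^2$. Its relative error is $O(\Delta)$, uniformly on the fixed two-dimensional space $\mathcal E$. Thus $V_\pm^\dagger V_\pm=1+O(\Delta)$ in operator norm, and polar decomposition proves the claim. The same comparison holds for the normalised squared singular values.

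**C: The construction for Result 1.** Fix a large even $n$, and put $D=2^{n/2}$ and $m=2D$. We let a prime $p$ tend to infinity. In Appendices C and D, asymptotic notation refers to this limit, with $n$ fixed.

On $n/2$ qubits, take the Jordan–Wigner matrices

$$
\Gamma_{2j}=\sigma_z^{\otimes(j-1)}\otimes\sigma_x\otimes 1,
\qquad
\Gamma_{2j-1}=\sigma_z^{\otimes(j-1)}\otimes\sigma_x\sigma_z\otimes 1 .
$$

They have integer entries, anticommute, and satisfy $\Gamma_i^2=(-1)^i$. For $k\in\mathbb Z^n$, the matrix $M(k)=\sum_ik_i\Gamma_i$ therefore obeys

$$
M(k)^2=Q(k)\,1,\qquad Q(k)=\sum_i(-1)^ik_i^2 .
$$

For $x\in[0,1)$, arrange the first $m$ base-$p$ digits of $x$ into two vectors $\boldsymbol\alpha,\boldsymbol\beta\in\mathbb F_p^D$. Define periodic functions of $x$ by

$$
z_i=\frac{\boldsymbol\alpha^T\Gamma_i\boldsymbol\beta}{p}\bmod1,
\qquad
U_k=e^{2\pi ik\cdot z}=e^{2\pi i\,\boldsymbol\alpha^TM(k)\boldsymbol\beta/p}.
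$$

For each fixed $k$ and all large $p$, these have three properties.

(i) If $k\neq0$, then $M(k)\ne0$ modulo $p$, because $\Gamma_iM(k)+M(k)\Gamma_i=\pm2k_i$. Hence $\int_0^1U_k=p^{-\operatorname{rank}M(k)}\le1/p$. By Weyl's criterion, the law of $z$ under uniform $x$ converges to the uniform law on the $n$-torus.

(ii) If $Q(k)=0$, then $M(k)^2=0$, so $M(k)$ has rank at most $D/2$ over $\mathbb F_p$. As a function on $\mathbb F_p^m$, $U_k$ has its discrete Fourier transform supported in $\operatorname{im}M(k)\times\operatorname{im}M(k)^T$. This set has at most $p^D$ elements.

(iii) If $Q(k)\ne0$, then

$$
\sup_{\xi\in\mathbb Z}|\hat U_k(\xi)|\le p^{-D+o(1)}. \tag{6}
$$

To see this, note that $M(k)$ is invertible modulo $p$. Summing over $\boldsymbol\alpha$ shows that every discrete Fourier coefficient of $U_k$ has modulus $p^{-D}$. Now $e^{-2\pi i\xi x}$ is a product of one factor for each of the first $m$ digits, times a unimodular function of the remaining digits. Each of the $m$ factors is a unimodular geometric sequence on $\{0,\dots,p-1\}$. By the geometric sum formula, its discrete Fourier coefficients have total modulus $O(\ln p)$. Thus $|\hat U_k(\xi)|\le p^{-D}O(\ln p)^m$, proving Eq. (6).

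*The signed wavefunction.* Let $F(z)=\prod_i\sqrt2\cos2\pi z_i$ and

$$
G(x)=F(z(x))=2^{-n/2}\sum_{k\in\{\pm1\}^n}U_k(x).
$$

Every $k$ in this sum has $Q(k)=0$. By (ii), the discrete Fourier support $\mathcal S\subset\mathbb F_p^m$ of $G$ has at most $2^np^D$ elements.

We next replace $G$ by a trigonometric polynomial. Let $\tilde G(\vartheta)$ be the step function on the $m$-torus obtained by evaluating $G$ on the digits $\lfloor p\vartheta_j\rfloor$. Its Fourier coefficient at $\xi\in\mathbb Z^m$ vanishes unless $\xi\bmod p\in\mathcal S$. Also $G(x)=\tilde G(x,px,\dots,p^{m-1}x)$.

Put $K=\lceil\ln p\rceil$. Convolve $\tilde G$ in each coordinate with the Fejér kernel of order $Kp$, and let $g(x)$ be the value of the result at $(x,px,\dots,p^{m-1}x)$. Then $g$ is a real trigonometric polynomial with $|g|\le2^{n/2}$. Its number of frequencies is

$$
d\le2^np^D(2K+1)^m=p^{D+o(1)}. \tag{7}
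$$

The Fejér kernel has mass $O(K^{-1/2})$ beyond distance $1/(p\sqrt K)$ from the origin. Each $p^{j-1}x\bmod1$ is uniform, so it lies within that distance of a multiple of $1/p$ with probability $O(K^{-1/2})$. Consequently $|g-G|=O(K^{-1/2})$ outside a set of measure $O(K^{-1/2})$. Both functions are bounded, so with (i) we obtain

$$
\|g-G\|_2\to0,\qquad\|g\|_2\to1. \tag{8}
$$

Take $\Delta=1/p$ and $\psi(t)\propto e^{-t/2}g(t/\Delta)$. This is a combination of $d$ exponentials, so $C(\psi)\le\ln d$.

*The positive wavefunction.* Let $c_k$ be the Fourier coefficients of $|F|$ on the $n$-torus. The numbers $|c_k|^2$ form a probability distribution under which the $k_i$ are independent and identically distributed. Each takes the values $0$ and $\pm2$, among others, with positive probability.

Thus $Q(k)$ is a sum of $n/2$ independent copies of the nonconstant variable $k_2^2-k_1^2$. The largest atom of such a sum tends to zero, by the Kolmogorov–Rogozin inequality [18]. In particular,

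$$
\pi_n=\sum_{Q(k)=0}|c_k|^2\longrightarrow0\qquad(n\to\infty).
$$

Truncate the Fourier series to write $|F|=F_0+F_1+F_2$. Here $F_0$ and $F_1$ are finite sums over $Q(k)=0$ and $Q(k)\neq0$ respectively, and $\|F_2\|_2\le1/n$. All three are continuous. By (i), as functions of $x$,

$$
\|F_0(z)+F_2(z)\|_2\le\sqrt{\pi_n}+1/n+o(1).
$$

By Eq. (6), the squared Fourier coefficients of $F_1(z)$ sum to $o(1)$ over any set of $p^{2D-1}$ frequencies. Also $\big\||g|-|G|\big\|_2\to0$ by Eq. (8). The weight of $|g|$ on any such set is therefore at most $\omega_n+o(1)$, where $\omega_n=(\sqrt{\pi_n}+1/n)^2$.

Appendix B, with $g_0=|g|$ and $g_1=0$, transfers this bound to the $p^{2D-1}$ largest eigenvalues of the q-machine. Equation (3) gives

$$
C_q\ge(1-\omega_n-o(1))(2D-1)\ln p. \tag{9}
$$

**D: The lower bound in Result 1.** We use a form of the discrepancy method of communication complexity. Related lower bounds for quantum sampling appear in Ref. [19].

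Apply Appendix A with $x=s/\Delta\bmod1$ and $y=t/\Delta\bmod1$. Their joint density is proportional to $e^{-\Delta(x+y)}g(x+y)^2$. By Eq. (8),

$$
P(x,y)=(1+o(1))\,g(x+y)^2
$$

uniformly. In particular, both marginal densities are at most $2$ for large $p$.

Let $A=\sum_j\sigma_j|u_j\rangle\langle v_j|$ be the singular value decomposition of the amplitude of any model. Let $A'$ retain its $N=p^{D-1}$ largest terms. Then

$$
\|A'(x,y)\|_2^2=\sum_{i,j\le N}X_{ij}(x)Y_{ij}(y),
$$

where $X_{ij}(x)=\sigma_i\langle u_i(x),u_j(x)\rangle$ and $Y_{ij}(y)=\sigma_j\langle v_j(y),v_i(y)\rangle$.

The sum $\sum_i\sigma_i^2|u_i(x)|^2$ is a marginal density. Hence $\sum_{i,j\le N}|X_{ij}(x)|^2\le2\sum_{j\le N}|u_j(x)|^2$, and so $\sum_{ij}\|X_{ij}\|_2^2\le2N$. The same holds for $Y$.

For bounded periodic $U$, the operator with kernel $U(x+y)$ has norm $\sup|\hat U|$. Cauchy–Schwarz now gives

$$
\Big|\iint U(x+y)\,\|A'(x,y)\|_2^2\,dx\,dy\Big|\le2N\sup|\hat U|. \tag{10}
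$$

Consider the test function

$$
T=\frac4n\sum_{i\text{ even}}\cos4\pi z_i ,
$$

and write $TA$ for the kernel $T(x+y)A(x,y)$.

Under the density $F^2$ on the torus, the summands $\cos4\pi z_i$ are independent, with mean $1/2$ and variance $1/4$. Thus $T$ has mean $1$ and variance $2/n$. By (i) and Eqs. (4) and (8),

$$
\|(1-T)A\|_2^2=2/n+o(1).
$$

On the other hand, $T^2$ equals $4/n$ plus a fixed combination of functions $U_k$ with $k\ne0$ supported on even indices. All of these have $Q(k)>0$. Equations (6) and (10) give

$$
\|TA'\|_2^2\le4/n+p^{-1+o(1)} .
$$

Combining the two estimates,

$$
\sum_{j\le N}\sigma_j^2=\langle A',A\rangle\le\|TA'\|_2+\|(1-T)A\|_2\le4/\sqrt n
$$

for large $p$, uniformly over models. By Eq. (3),

$$
C_{\min}\ge(1-4/\sqrt n)(D-1)\ln p. \tag{11}
$$

Choosing first $n$ and then $p$ large, Eqs. (7), (9) and (11) give the inequalities of Result 1. Since $\ln d\ge C_{\min}$, we also have $d\to\infty$.

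Finally, $\mu\phi(s+t)\le(1+o(1))2^ne^{-s}e^{-t}$. Mutual information is at most the relative entropy to any product distribution, so $E\le n\ln2+o(1)$. This completes the proof of Result 1. ∎

**E: Proof of Result 2.** Rescale time so that $\gamma=1$, and put $x=e^{-s}$ and $y=e^{-t}$. Their joint density is $a^2$, where

$$
a(x,y)=\mathcal N\,[1+w(xy)]
$$

and $\mathcal N$ normalises. This change of variables turns $\sqrt\mu H_{\sqrt\phi}$ unitarily into the operator with kernel $a$. So $C_q$ is the entropy of the squared eigenvalues of $a$.

Put $\epsilon=\epsilon_0(2\theta-1)$. All constants in this appendix are absolute.

*Removing the leading eigenvalue.* The kernel $a-1$ is $O(\epsilon)$, both uniformly and in Hölder seminorm in each variable. Since $a$ is symmetric and pointwise positive, $\sigma=\|a\|=1-O(\epsilon)$ is an eigenvalue with a nonnegative unit eigenfunction $f$. The equation

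$$
\sigma f(x)=\int f+\int(a(x,y)-1)f(y)\,dy ,
$$

together with $\|f\|_2=1$, shows that $f-1$ is $O(\epsilon)$ in the same two senses.

Hence $r=a-\sigma f\otimes f$ is a real symmetric kernel with $rf=0$ and

$$
|r(x,y)|\le\epsilon_1,\qquad|r(x,y)-r(x',y)|\le\epsilon_1|x-x'|^\theta ,
$$

where $\epsilon_1$ is a fixed multiple of $\epsilon$. Set $\zeta_0=e^{-2}$. We take $\epsilon_0$ small enough that $\epsilon_1\le\zeta_0$ and $f\otimes f\ge1/2$.

*A convex representation of the entropy.* For $\zeta>0$ and $\xi\geq0$, consider the Huber function

$$
h_\zeta(\xi)=\xi^2-(\xi-\zeta)_+^2=\max_{|\tau|\le\zeta}(2\tau\xi-\tau^2).
$$

Direct integration gives

$$
\eta(\xi^2)=\xi^2+2\int_0^{\zeta_0}h_\zeta(\xi)\frac{d\zeta}\zeta,\qquad0\le\xi\le\zeta_0. \tag{12}
$$

Let $\mathcal H_\zeta(R)$ be the sum of $h_\zeta$ over the singular values of a Hilbert–Schmidt operator $R$. For Hilbert–Schmidt $Z$ with $\|Z\|\le\zeta$,

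$$
\mathcal H_\zeta(R)\ge2\,\mathrm{Re}\langle Z,R\rangle-\|Z\|_2^2. \tag{13}
$$

Indeed, take $\tau=\mathrm{Re}\langle u_j,Zv_j\rangle$ for each pair of singular vectors of $R$, and apply Bessel's inequality.

Let $Z_\zeta$ be obtained from $r$ by clipping its eigenvalues to $[-\zeta,\zeta]$. Then $Z_\zeta f=0$, and Eq. (13) is an equality for $R=r$ and $Z=Z_\zeta$.

*A pointwise bound.* This is the step that needs $\theta>1/2$. Write $Z_\zeta=r-r\,q(r)\,r$, where $q(\xi)=\operatorname{sgn}(\xi)(|\xi|-\zeta)_+/\xi^2$ and $q(0)=0$. Note that $|q|\le1/\zeta$ and $|\xi q(\xi)|\le1$. With $r_x=r(x,\cdot)$, the kernel is

$$
Z_\zeta(x,y)=r(x,y)-\langle r_x,q(r)r_y\rangle .
$$

Let $m_x$ be the uniform probability density on an interval of length $\ell\le1$ in $[0,1]$ containing $x$. Then $\|m_x\|_2=\ell^{-1/2}$ and $\|r_x-rm_x\|_2\le\epsilon_1\ell^\theta$.

We compare $Z_\zeta(x,y)$ with $\langle m_x,Z_\zeta m_y\rangle$, whose modulus is at most $\zeta/\ell$. Expanding $r_x=rm_x+(r_x-rm_x)$, and likewise $r_y$, gives

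$$
|Z_\zeta(x,y)|\le\frac\zeta\ell+2\epsilon_1\ell^\theta+2\epsilon_1\ell^{\theta-1/2}+\frac{\epsilon_1^2\ell^{2\theta}}\zeta .
$$

Let $\kappa(\zeta)=\sup_{x,y}|Z_\zeta(x,y)|$. For $\zeta\le\epsilon_1$, the choice $\ell^{\theta+1/2}=\zeta/\epsilon_1$ yields

$$
\kappa(\zeta)\le6\epsilon_1(\zeta/\epsilon_1)^{(2\theta-1)/(2\theta+1)} .
$$

For $\zeta\ge\epsilon_1$ we have $Z_\zeta=r$, so $\kappa(\zeta)\le\epsilon_1$. Therefore

$$
\Lambda:=4\int_0^{\zeta_0}\kappa(\zeta)\frac{d\zeta}\zeta\le\frac{72\,\epsilon_1}{2\theta-1}+4\epsilon_1\ln\frac1{\epsilon_1}.
$$

The right side tends to zero with $\epsilon_0$, uniformly in $\theta$.

We also have $\mathcal H_\zeta(r)\le2\langle Z_\zeta,r\rangle\le2\epsilon_1\kappa(\zeta)$ and $\eta(\sigma^2)\le1-\sigma^2=\|r\|_2^2$. Equation (12) then gives $C_q\le2\epsilon_1^2+\Lambda\epsilon_1$. We now fix $\epsilon_0$ so that

$$
\Lambda\le1/10,\qquad C_q\le\zeta_0^2 .
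$$

*Comparison with an arbitrary model.* Suppose a model has cost $C\le C_q$, and let $A$ be its amplitude from Appendix A. Separate a largest singular value:

$$
A=\sigma'|u\rangle\langle v|+R .
$$

Then $\|R\|_2^2=1-\sigma'^2\le-\ln\sigma'^2\le C\le\zeta_0^2$. So Eq. (12) applies to every singular value of $R$.

Write $u(x)=u_0(x)\tilde u(x)$ and $v(y)=v_0(y)\tilde v(y)$, where $u_0,v_0\ge0$ and $\tilde u(x),\tilde v(y)$ are unit vectors in $\ell^2$. Define the real scalar kernel

$$
b(x,y)=\mathrm{Re}\langle\tilde u(x),A(x,y)\tilde v(y)\rangle ,
$$

and define $R_0$ from $R$ in the same way. Then

$$
b\le a,\qquad b=\sigma'u_0\otimes v_0+R_0,\qquad\|R_0\|\le\zeta_0,\qquad R_0v_0=R_0^Tu_0=0 .
$$

Put $c=\langle f,u_0\rangle\langle f,v_0\rangle$. This is a product of two cosines, and the product of the corresponding sines is at most $1-c$. Since $rf=0$,

$$
\sigma'=\langle u_0,bv_0\rangle\le\langle u_0,av_0\rangle\le\sigma c+\zeta_0(1-c).
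$$

As $\sigma-\zeta_0\ge1/2$, the deficit $\delta=\sigma-\sigma'$ satisfies

$$
0\le1-c\le2\delta. \tag{14}
$$

Similarly,

$$
\langle f,bf\rangle\ge\sigma'c-\zeta_0(1-c)\ge\sigma'-\tfrac52\delta .
$$

Thus $\langle f,(a-b)f\rangle\le\frac72\delta$. Because $a-b\ge0$ and $f\otimes f\ge1/2$, it follows that

$$
\iint|a-b|\le7\delta. \tag{15}
$$

Now apply Eq. (13) to $R$, taking for $Z$ the kernel $Z_\zeta(x,y)|\tilde u(x)\rangle\langle\tilde v(y)|$. This has the same operator and Hilbert–Schmidt norms as $Z_\zeta$. Subtracting the equality for $r$ gives

$$
\begin{aligned}
\mathcal H_\zeta(R)-\mathcal H_\zeta(r)
&\ge2\langle Z_\zeta,R_0-r\rangle\\
&=2\langle Z_\zeta,b-a\rangle-2\sigma'\langle u_0,Z_\zeta v_0\rangle\\
&\ge-18\,\kappa(\zeta)\,\delta .
\end{aligned}
$$

The last line uses Eq. (15), together with $|\langle u_0,Z_\zeta v_0\rangle|\le\kappa(\zeta)(1-c)$ and Eq. (14).

Sum Eq. (12) over the singular values of $R$ and of $r$, and subtract. Since $\|R\|_2^2-\|r\|_2^2=\sigma^2-\sigma'^2$,

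$$
C-C_q\ge\big[\eta(\sigma'^2)-\eta(\sigma^2)\big]+(\sigma^2-\sigma'^2)-9\Lambda\delta .
$$

The bracket is nonnegative because $\eta$ decreases on $[1/e,1]$. The second term is at least $\delta$. Hence $C-C_q\ge\delta/10$.

The assumption $C\le C_q$ therefore forces $C=C_q$ and $\delta=0$. By Eq. (15), $b=a$ almost everywhere. With Eq. (4), this gives $A(x,y)=a(x,y)|\tilde u(x)\rangle\langle\tilde v(y)|$, so $A$ has the same nonzero singular values as $a$. ∎

**F: Proof of Result 3.** In this appendix $n\to\infty$, and

$$
L=\ln n,\qquad c=L^2/n,\qquad\Delta=L^{-4}.
$$

*The process.* Choose $b_1,\dots,b_n$ independently, equal to $-2$ with probability $1/3$ and to $1$ otherwise. Put $b_{-k}=b_k$ and

$$
g(x)=3c\sum_{0<|k|\le n}b_ke^{2\pi ikx}.
$$

The $b_k$ have mean zero. Hoeffding's inequality on a grid of $n^2$ points, with the trivial bound $|g'|=O(cn^2)$, gives the Salem–Zygmund estimate [17]

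$$
\omega:=\|g\|_\infty=O(c\sqrt{nL})=O(L^{5/2}n^{-1/2})
$$

with probability tending to one. Fix a choice satisfying this estimate in which at least a quarter of the $b_k$ equal $-2$.

Take $\gamma=1$ and $w(x)=x\,g(-\ln x/\Delta)$, with $w(0)=0$. Bernstein's inequality $\|g'\|_\infty\le2\pi n\omega$ gives $|w'|=O(\omega n/\Delta)$. Since also $|w|\le\omega$,

$$
[w]_\theta=O\big(\omega(n/\Delta)^\theta\big)\to0\qquad\text{for }\theta<1/2 .
$$

Let $\chi$ be the indicator of the points within $1/(4n)$ of an integer. Up to a common normalisation, the positive and signed wavefunctions are

$$
\psi_+(t)=e_0(t)+e_1(t)g(t/\Delta),
\qquad
\psi(t)=\psi_+(t)\,[1-2\chi(t/\Delta)].
$$

Let $B_+$ and $B$ be the corresponding operators (5). Parseval's identity gives $\|B\|_2^2=\|B_+\|_2^2=:\nu$, and $\nu=1+o(1)$.

Write $\Sigma(\cdot)$ for the sum of $\eta$ over squared singular values. The normalised entropy is then $\Sigma/\nu+\ln\nu$, so we first compare $\Sigma(B)$ with $\Sigma(B_+)$.

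*The entropy change.* The nonzero singular values of $B_+$ are $1$ and the numbers $c|b_k|$. For $B$ we use

$$
\Sigma(B)\le\sum_{ij}\eta(|B_{ij}|^2).
$$

This holds in any orthonormal basis, since dephasing $BB^\dagger$ increases entropy and $\eta$ is subadditive.

Define the real numbers

$$
d_k=2\hat\chi(k)=\frac{2\sin(\pi k/2n)}{\pi k},\qquad d_k'=\tfrac23\,\widehat{g\chi}(k),
$$

with $d_0=1/n$. We have $|d_k|\le\min(1/n,1/|k|)$ for all $k$, and $d_k\ge2/(\pi n)$ for $|k|\le n$. The function $g\chi$ has $L^1$ norm $O(\omega/n)$ and total variation $O(\omega)$. Hence $|d'_k|=O(\omega)\min(1/n,1/|k|)$.

In each block $k\ne0$, use an orthonormal basis beginning with $\sqrt3\,e_1$. This vector has squared overlap $3/4$ with $e_0$. For $0<|k|\le n$, the first diagonal entry of the block of $B$ is

$$
cb_k-\tfrac34d_k-d'_k .
$$

In block $0$, use a basis beginning with $e_0$. Its first diagonal entry is $1+O(1/n)$, which contributes $O(1/n)$. Every other entry of every block is $O(\min(1/n,1/|k|))$. These contribute $O(L/n)$ in total.

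The function $\xi\mapsto\eta(\xi^2)$ has derivative $-2\xi(1+\ln\xi^2)$. Its second derivative is $O(L)$ when $|\xi|$ is comparable to $c$. Taylor's theorem gives

$$
\Sigma(B)-\Sigma(B_+)\le\sum_{0<|k|\le n}2cb_k\big(1+\ln c^2+\ln b_k^2\big)\big(\tfrac34d_k+d_k'\big)+O(L/n).
$$

The terms containing $d_k'$ total $O(cL\omega)=o(1/n)$. The remaining terms containing $1+\ln c^2$ also total $o(1/n)$, because

$$
\sum_k cb_kd_k=\tfrac23\int_0^1g\chi=O(\omega/n).
$$

What is left involves only the indices with $b_k=-2$, of which there are at least $n/2$. It equals

$$
-3c\ln4\sum_{b_k=-2}d_k\le-\frac{3\ln4}\pi\,c<-c .
$$

Therefore

$$
\Sigma(B)-\Sigma(B_+)\le-L^2/n+O(L/n). \tag{16}
$$

*Returning to the renewal process.* The normalised entropy of $B_+$ is $O(nc^2L)=O(L^5/n)$. By Eq. (16), so is that of $B$.

Suppose two probability vectors satisfy $\lambda_j=(1+O(\Delta))\lambda_j'$, with $\lambda_1'\ge1/2$, and let $H'$ be the entropy of $\lambda'$. Their entropies then differ by $O(\Delta H')$. Indeed, $\eta(\lambda_j)=(1+O(\Delta))\eta(\lambda_j')$ for $j\ge2$, while $|\lambda_1-\lambda_1'|=O(\Delta)(1-\lambda_1')=O(\Delta H')$.

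By Appendix B, passing from $B_+$ and $B$ to the two machines thus changes each entropy by $O(\Delta L^5/n)=O(L/n)$. With Eq. (16),

$$
C(\psi)\le C_q-(1-o(1))\,L^2/n<C_q
$$

for all sufficiently large $n$. ∎
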